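# The Error Threshold for Deterministic Learners: D-Exact = Exact if and only if prBPP = prP

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bshouty and Gavinsky proved that PAC = PAExact and observed that a learner needs no coins in these two models. They asked whether coins are also unnecessary in the Exact and PExact models. We determine how small the error can be made before removing the coins becomes the general derandomization problem.*

*Our learners run in polynomial time over the Boolean domain and use arbitrary circuits as hypotheses. A concept class is any set of circuits, not necessarily an efficiently recognizable one. We show:*

1. *For every $\epsilon>0$, every Exact-learnable class and every large enough polynomial $Q$, a deterministic learner reaches error $Q^{-(1-\epsilon)Q}$ with high probability from $Q$ random counterexamples, under any distribution. This is unconditional.*

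2. *Error below $Q^{-Q}$ can be reached in this way, with probability $3/4$, for all Exact-learnable classes if and only if promise-BPP equals promise-P (prBPP = prP).*

*The same condition is equivalent to D-Exact = Exact and to D-PExact = PExact. If membership queries are also allowed, deterministic and randomized exact learning coincide if and only if some language in E requires exponential-size circuits at all large lengths.*

## 1. Introduction

This paper concerns the use of randomness by learners that ask equivalence queries. In the Exact model [A88] an adversary picks the counterexamples. In the PExact model [B97] they are drawn from an unknown distribution, and the learner must reach error zero. The PAExact model [BJT02] has the same oracle and tolerates a negligible error. The prefix "D-" restricts a model to deterministic learners.

In [BG02], Bshouty and Gavinsky showed that every PAC-learnable class can be learned to exponentially small error from random counterexamples. Other boosters of this kind appear in [B04, GU21]. Bshouty and Gavinsky also pointed out that the oracle can supply the learner's random bits, so that D-PAC = PAC and D-PAExact = PAExact.

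Their first three open problems ask whether PExact = Exact, whether D-Exact = Exact, and whether D-PExact = PExact. Gavinsky and Owshanko [GO04] answered the first positively. Since D-Exact = D-PExact [BJT02], the other two are a single question: does derandomization remain free when the error goes all the way to zero?

We show that it stops being free at a sharp threshold. Suppose a deterministic learner asks $Q$ queries. For every Exact-learnable class and every large enough polynomial $Q$, it can reach error $Q^{-(1-\epsilon)Q}$ with no assumption. On the other hand, we construct a class $C^\star$ that a randomized learner identifies with *one* equivalence query, and for which deterministic polynomial-time learning to error below $Q^{-Q}$ implies prBPP = prP. Conversely, prBPP = prP derandomizes every PExact learner. Therefore

$$\text{D-Exact}=\text{Exact}\iff \text{D-PExact}=\text{PExact}\iff \text{prBPP}=\text{prP}.$$

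By the usual conversion [L88], this also applies to online mistake-bound learning. The equality prBPP = prP is widely believed, so the two open problems probably have positive answers. Our result says that proving either one is the same as proving that conjecture. Even a subexponential-time deterministic exact learner for $C^\star$ would give NEXP $\not\subseteq$ P/poly.

The main work is to derive prBPP = prP. A learner is told the right answer whenever it errs, and it may err polynomially many times. So planting one instance of a prBPP problem in the target achieves nothing. Moreover, an algorithm that does not know the answers cannot play the teacher. We instead run many copies of the learner, one for each probabilistic circuit on a list, and invent labels on which all the copies err too often. No circuit on the list computes these labels. We then build a Nisan–Wigderson generator one output bit at a time. The circuits that could predict the next bit depend only on the bits already built, so they can be listed and defeated in advance.

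We also settle the corresponding question for learners with membership queries (MQ). The following table collects the results.

| Goal of the deterministic learner | Achievable for all classes exactly learnable with coins |
|---|---|
| error $Q^{-(1-\epsilon)Q}$ | unconditionally |
| error below $Q^{-Q}$, PExact, or Exact | iff prBPP = prP |
| Exact, with MQ allowed to both learners | iff E requires exponential-size circuits |

Deterministic exact learners for a class are known to give functions outside that class [FK09, KKO13]. Our adversaries descend from the diagonalization of Klivans, Kothari and Oliveira [KKO13]. Oliveira and Santhanam [OS18] derandomized membership-query learners under circuit lower bounds for E. We are not aware of an earlier result showing that derandomizing exact learners derandomizes BPP.

There is also a line of work on necessary and sufficient conditions for prBPP = prP, including targeted generators [G11a], hardness on almost all inputs [CT21] and leakage-resilient hardness [LP23]. Building a generator bit by bit against next-bit predictors is an idea found in [G11b, LPT24]. There the builder is able to evaluate the predictors, while here it cannot. A Nisan–Wigderson generator [NW94] with a separate function for each output bit is used in [H22]. Our code and its decoder are a variant of those of [STV01], and our voting rules are forms of weighted majority [LW94].

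Section 2 fixes the models. Section 3 states the equivalence and derives prBPP = prP from a learner. Section 4 proves the converse and both sides of the threshold. Section 5 treats membership queries.

## 2. Learning Models and Definitions

A *concept class* $C$ is a set of Boolean circuits. We do not require an algorithm that recognizes this set. The target is a function $f:\{0,1\}^n\to\{0,1\}$ computed by a member of $C$, and $I_f=n+size_C(f)$. The learner receives $n$ and a bound $I\ge\max(I_f,2)$. Hypotheses are deterministic circuits. The *error* of $h$ under a distribution $D$ is $\Pr_D[h\ne f]$. Logarithms are to base 2.

We use three oracles.

**Equivalence Query (EQ).** On a hypothesis $h$, the teacher says YES if $h\equiv f$. Otherwise it returns a point of its choice on which $h\neq f$.

**Equivalence Query according to $D$ (EQ$_D$).** The teacher says YES if $h$ has error zero. Otherwise it returns a fresh sample from $D$ conditioned on $h\ne f$.

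**Membership Query (MQ).** On a point $x$, the teacher returns $f(x)$.

Unless stated otherwise, learners run in time $poly(I)$. They are clocked, so their bounds on time and queries hold on every run, and they always output some hypothesis.

**Exact.** The learner uses EQ. For every target and teacher it outputs $h\equiv f$ with probability at least $3/4$.

**PExact.** The learner uses EQ$_D$. For every target and every $D$ it outputs a hypothesis of error zero with probability at least $3/4$.

**Exact$^{MQ}$.** This is the Exact model with both EQ and MQ.

**Deterministic learning to error below $\eta$.** The learner has no coins and uses EQ$_D$. For every target and every $D$ it outputs a hypothesis of error less than $\eta$ with probability at least $3/4$.

In D-Exact, D-PExact and D-Exact$^{MQ}$ the learner has no coins. A deterministic exact learner always succeeds, and we let it submit its output as a last query. Thus it is answered YES within its time bound, whatever the teacher does. An Exact learner becomes a PExact learner if it stops at the first YES.

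The definitions in [BG02] ask for confidence $1-\delta$ in time polynomial in $\log(1/\delta)$. Our equivalences hold under that convention too, since the learners we construct for them meet it.

The statement prBPP = prP is equivalent to the existence of a deterministic polynomial-time algorithm that estimates the acceptance probability of a given circuit to within $1/8$. We write E for DTIME$(2^{O(n)})$. We say that *E requires exponential-size circuits* if, for some $\epsilon>0$, some language in E needs circuits of size $2^{\epsilon n}$ for all large $n$.

The proofs rely on three published results.

**List decoding** [S97, GS99]. Let $F$ be a finite field, let $d\geq1$ and let $\alpha>\sqrt{2dm}$. Given at most $m$ pairs in $F^2$, at most $2m/\alpha$ polynomials of degree at most $d$ pass through $\alpha$ or more of the pairs. They can be found in time $poly(m,|F|)$.

**Extractors** [GUV09]. For $N\ge 2p$ there is a polynomial-time function $Ext:\{0,1\}^N\times\{0,1\}^{O(\log N)}\to\{0,1\}^p$ with the following property. If its first argument has min-entropy at least $2p$ and its second is uniform and independent, then its output is within statistical distance $1/2$ of uniform.

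**Hitting sets** [IW97]. If E requires exponential-size circuits, then in time $poly(s)$ one can construct a subset of $\{0,1\}^s$ that contains an accepted input of every circuit with $s$ inputs and size at most $s$ that accepts at least half of its inputs.

## 3. From a Deterministic Learner to prBPP = prP

The main results are the next two theorems. The class $C^\star$ is defined in Section 3.1.

**Theorem 1** *The following are equivalent.*

*(a) prBPP = prP.*

*(b) D-Exact = Exact.*

*(c) D-PExact = PExact.*

*(d) For every Exact-learnable class there is a polynomial $Q=Q(I)\ge3$ such that the class is deterministically learnable to error below $Q^{-Q}$, in polynomial time, with at most $Q$ queries.*

*(e) $C^\star$ is D-Exact-learnable.*

**Theorem 2** *There is an absolute constant $c$ with the following property. Let $\tau(s)\ge s$ be nondecreasing and time-constructible. Suppose a deterministic algorithm $A$ exactly learns $C^\star$ from equivalence queries, in time $\tau(s)$ on targets with $2s$ variables. Then the acceptance probability of a circuit with at most $v$ inputs and $v$ gates can be estimated to within $1/v$ in deterministic time*

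$$2^{O\left(\log^2\tau(v^c)/\log v\right)}.$$

For polynomial $\tau$ this time is polynomial, which gives (e)$\Rightarrow$(a). For $\tau(s)=2^{s^{o(1)}}$ it is $2^{v^{o(1)}}$, which implies NEXP $\not\subseteq$ P/poly by [IKW02]. The rest of this section proves Theorem 2. The proof of Theorem 1 is completed in Section 4.

### 3.1 The Class $C^\star$

Fix a standard encoding of probabilistic circuits that allows padding. Let $e\in\{0,1\}^s$ encode a probabilistic circuit with at most $s$ inputs. On $z\in\{0,1\}^s$ the circuit reads the prefix it needs and ignores the rest.

Call $e$ *decisive* if for every $z$ there is a bit $\phi_e(z)$ that the circuit outputs with probability at least $2/3$. For decisive $e$ define, on $\{0,1\}^s\times\{0,1\}^s$,

$$f_e(e',z)=\begin{cases}\phi_e(z)& e'=e,\\ 0&\text{otherwise.}\end{cases}$$

Draw $O(s+\log(1/\delta))$ coin sequences, fix them, and take the majority of the corresponding runs. By Hoeffding's inequality and a union bound over $z$, the result computes $\phi_e$ everywhere with probability at least $1-\delta$. This is Adleman's argument [A78]. In particular $f_e$ has a circuit of size $poly(s)$. The class $C^\star$ contains one such circuit for each decisive $e$.

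A randomized learner asks EQ$(0)$. If the answer is not YES, the counterexample begins with $e$, and the learner outputs the circuit just described. So $C^\star$ is Exact-learnable with one query.

### 3.2 Defeating Many Circuits at Once

The learner $A$ is used only in the next lemma. The number of labels needed grows just logarithmically with the number of circuits, and this is essential later.

**Lemma 3** *Let $A$ and $\tau$ be as in Theorem 2. There is a deterministic algorithm Avoid that receives $e_1,\dots,e_K\in\{0,1\}^s$ and a set $Z\subseteq\{0,1\}^s$ with*

$$|Z|\ge3(\tau(s)+\log K).$$

*In time $poly(K,|Z|)$ it outputs a function $y:Z\to\{0,1\}$ that differs from $\phi_{e_j}|_Z$ for every decisive $e_j$.*

```
Avoid(e_1,...,e_K; Z)

1) Start K copies of A. Give each weight 1.
2) For each z in Z:
     Copy j, with pending query h_j, votes h_j(e_j, z).
     y(z) <- a bit that gets at most half of the weight.
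     For each copy j that voted 1 - y(z):
        answer its query with the point (e_j, z),
        halve its weight, run it to its next query.
3) Output y.
```

**Proof.** A copy that fails to produce its next query within a total of $\tau(s)$ steps is *retired*. It gets weight 0 and takes no further part. A copy that is not retired has received at most $\tau(s)$ counterexamples, so its weight is at least $2^{-\tau(s)}$.

Each pass through step 2 multiplies the total weight by at most $3/4$. Since $(3/4)^3<1/2$, the final total is less than $K2^{-|Z|/3}\le2^{-\tau(s)}$. Hence every copy is retired at the end.

Suppose $e_j$ is decisive and $\phi_{e_j}|_Z=y$. Then every point given to copy $j$ was a true counterexample for the target $f_{e_j}\in C^\star$. Such a copy is never retired, a contradiction. $\diamond$

### 3.3 A Code with Few Decoders

Let $v\ge128$ be a power of two and let $1\le t\le v$ be an integer. Put

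$$q=v^{12},\qquad \gamma=v^{-2},\qquad \ell=(t+1)\log q.$$

Let $F$ be the field with $q$ elements, identified with $\{0,1\}^{\log q}$. Fix $H\subset F$ of size $v$, and identify $H^t$ with $\{0,1\}^{t\log v}$.

For $y:H^t\to\{0,1\}$, let $P_y:F^t\to F$ be the polynomial of degree less than $v$ in each variable that extends $y$. The encoding of $y$ is the function on $\ell$ bits

$$g_y(a,b)=\langle P_y(a),b\rangle \bmod 2,\qquad a\in F^t,\ b\in F.$$

We need a version of the decoder of [STV01] that accepts a probabilistic predictor and whose advice can be enumerated.

**Lemma 4** *Given a probabilistic circuit $B$ with $\ell$ inputs, one can deterministically list $v^{O(t^2)}$ probabilistic circuits with the following property. For every $y$ such that*

$$\Pr_{u,\ \mathrm{coins}}[B(u)=g_y(u)]\ge\tfrac12+\gamma, \tag{1}$$

*some listed circuit outputs $y(x)$ with probability at least $2/3$ for every $x\in H^t$. Each listed circuit has size, and is constructed in time, $poly(|B|,v)$. This polynomial does not depend on $t$.*

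**Proof.** For $a\in F^t$ and $c\in F$ let

$$\hat B(a,c)=E_{b,\ \mathrm{coins}}\left[(-1)^{B(a,b)+\langle c,b\rangle}\right].$$

By Parseval's identity $\sum_c\hat B(a,c)^2\le1$. So the set $\Lambda(a)=\{c:\hat B(a,c)\ge\gamma/2\}$ has at most $4v^4$ elements. Put

$$m=4v^4q,\qquad d=2v^3,\qquad \alpha=\gamma q/2 .$$

Since $v>64$ we have $\alpha^2>2dm$. List decoding therefore applies, with lists of size at most $2m/\alpha=16v^6$.

An *advice* consists of distinct nonzero $\lambda_1,\dots,\lambda_{2t}\in F$, points $w_1,\dots,w_{2t}\in F^t$ and values $c_1,\dots,c_{2t}\in F$. There are at most $q^{2t(t+2)}=v^{O(t^2)}$ choices. For each one we list a circuit for the following procedure.

```
Decode(x)

1) Γ <- the curve F -> F^t of degree at most 2t
        with Γ(0) = x and Γ(λ_i) = w_i for all i.
2) For every λ ≠ 0 and c, estimate B^(Γ(λ), c) by sampling.
   Keep the pair (λ, c) if the estimate is at least 3γ/4.
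3) If more than m pairs are kept, output 0.
   Otherwise list the polynomials of degree at most d
   that pass through at least α kept pairs.
4) Output 1 if some listed ψ has ψ(λ_i) = c_i for all i
   and ψ(0) = 1. Otherwise output 0.
```

Here `B^` is $\hat B$. With $O(\gamma^{-2}\log q)$ samples for each estimate, all estimates are accurate to within $\gamma/4$ with probability at least $2/3$. Since $t\le v$ and $q=v^{12}$, the size is a fixed polynomial in $|B|$ and $v$.

Now let $y$ satisfy (1), and write $P=P_y$. Call $a$ *good* if $\hat B(a,P(a))\ge\gamma$. By (1) the average of $\hat B(a,P(a))$ is at least $2\gamma$. Hence at least a $\gamma$ fraction of the points are good.

Choose the $\lambda_i$ and the $w_i$ uniformly at random, and set $c_i=P(w_i)$. Fix $x\in H^t$. For every choice of the $\lambda_i$, the curve $\Gamma$ is uniform among the curves of degree at most $2t$ with $\Gamma(0)=x$. So $\Gamma$ is independent of $(\lambda_1,\dots,\lambda_{2t})$, and its values at nonzero arguments are uniform and $2t$-wise independent.

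The polynomial $P\circ\Gamma$ has degree at most $2t\cdot tv\le d$. A *rival* is any other polynomial $\psi$ of degree at most $d$ such that $\psi(\lambda)\in\Lambda(\Gamma(\lambda))$ for at least $\alpha$ nonzero $\lambda$. We use two claims.

**Claim 5** *With probability at least $1-v^{-5t}$, the point $\Gamma(\lambda)$ is good for at least $\alpha$ nonzero $\lambda$.*

**Claim 6** *With probability at least $1-v^{-9t}$, no rival satisfies $\psi(\lambda_i)=c_i$ for all $i$.*

There are $v^t$ points $x$. So some single advice satisfies the conclusions of both claims for all $x$. Fix it, and suppose the estimates in step 2 are accurate.

Every kept pair then has $c\in\Lambda(\Gamma(\lambda))$. Thus at most $m$ pairs are kept, and every listed polynomial other than $P\circ\Gamma$ is a rival. Whenever $\Gamma(\lambda)$ is good, the pair $(\lambda,P(\Gamma(\lambda)))$ is kept. Thus $P\circ\Gamma$ is listed. It is the only listed polynomial that matches all the $c_i$, and its value at 0 is $y(x)$. This proves the lemma, given the claims.

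**Proof of Claim 5.** Let $Y$ count the nonzero $\lambda$ with $\Gamma(\lambda)$ good. Then $EY\ge\gamma(q-1)\ge3\gamma q/4$.

Expand $E(Y-EY)^{2t}$ into expectations of products of $2t$ centered indicators. A term vanishes if some index occurs in it exactly once. Every other term uses at most $t$ distinct indices and has absolute value at most 1. There are at most $q^tt^{2t}$ such terms. By Markov's inequality,

$$\Pr[Y<\alpha]\le\frac{q^tt^{2t}}{(\gamma q/4)^{2t}}=\left(\frac{16t^2v^4}{q}\right)^t\le v^{-5t}.\ \diamond$$

**Proof of Claim 6.** Condition on $\Gamma$. This determines the rivals, and there are at most $16v^6$ of them. Each agrees with $P\circ\Gamma$ in at most $d$ places. The $\lambda_i$ are still uniformly random distinct nonzero elements, and $c_i=P(\Gamma(\lambda_i))$. So the probability that some rival matches all the $c_i$ is at most

$$16v^6\left(\frac d{q-1}\right)^{2t}\le v^{7}v^{-16t}\le v^{-9t}.\ \diamond$$

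### 3.4 The Generator

**Proof of Theorem 2.** Let $T$ be the given circuit. By padding, assume that $v$ is a sufficiently large power of two and that $T$ has exactly $v$ inputs. The integer $t\le v$ is chosen in Section 3.5.

We first construct a design as in [NW94]. Let $k=\log v$ and $\kappa=6\ell/k=72(t+1)$. A *seed* is an assignment $\sigma$ of bits to $[\ell]\times[\kappa]$. There are $2^{\kappa\ell}=v^{O(t^2)}$ seeds.

The graph of a random function $[\ell]\to[\kappa]$ meets the graph of a fixed one in $k$ or more points with probability at most

$$\binom\ell k\kappa^{-k}<\left(\frac{3\ell}{k\kappa}\right)^k=\frac1v .$$

So a greedy exhaustive search finds sets $S_1,\dots,S_v\subseteq[\ell]\times[\kappa]$ of size $\ell$ with pairwise intersections smaller than $\log v$. Write $\sigma_j\in\{0,1\}^\ell$ for the restriction of $\sigma$ to $S_j$.

We choose $y_1,\dots,y_v:H^t\to\{0,1\}$ in order. Suppose $y_1,\dots,y_{j-1}$ have been chosen. For each assignment $\omega$ to the seed bits outside $S_j$ and each bit $\xi$, define a probabilistic circuit $B_{\omega,\xi}$. On input $u\in\{0,1\}^\ell$ it does the following.

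1. It sets $b_i=g_{y_i}(\sigma_i)$ for $i<j$, where $\sigma$ equals $u$ on $S_j$ and $\omega$ elsewhere.
2. It draws $b_j,\dots,b_v$ at random.
3. It outputs $b_j\oplus T(b_1,\dots,b_v)\oplus\xi$.

For $i<j$, the bit $b_i$ depends on fewer than $\log v$ bits of $u$, so it can be read from a table with at most $v$ entries. Hence $B_{\omega,\xi}$ has size $poly(v)$, for a polynomial that does not depend on $t$. Note that these circuits are defined without reference to $y_j$.

Apply Lemma 4 to every $B_{\omega,\xi}$. This gives $K=v^{O(t^2)}$ circuits. For an absolute constant $c_0$, each has an encoding of length exactly $s=v^{c_0}$. View $H^t$ as a subset of $\{0,1\}^s$ by appending zeros, and let $y_j$ be the output of Avoid on these encodings with $Z=H^t$. This call is legal provided that

$$v^t\ge3(\tau(s)+\log K). \tag{2}$$

For $0\le j\le v$, with $\sigma$ and the $b_i$ uniformly random, let

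$$p_j=\Pr\left[T(g_{y_1}(\sigma_1),\dots,g_{y_j}(\sigma_j),b_{j+1},\dots,b_v)=1\right].$$

The acceptance probability of $T$ is $p_0$. Our algorithm outputs $p_v$, which it computes by going over all seeds. It suffices to show that $|p_j-p_{j-1}|<\gamma$ for every $j$, since then $|p_v-p_0|<1/v$.

Consider stage $j$, with $\omega$ and $u$ random. The circuit $B_{\omega,1}$ outputs $g_{y_j}(u)$ in two cases:

- $T$ accepts and $b_j=g_{y_j}(u)$. This has probability $p_j/2$.
- $T$ rejects and $b_j\ne g_{y_j}(u)$. This has probability $1/2-(p_{j-1}-p_j/2)$.

Therefore

$$\Pr[B_{\omega,1}(u)=g_{y_j}(u)]=\tfrac12+p_j-p_{j-1}.$$

The circuit $B_{\omega,0}$ outputs the opposite bit. So if $|p_j-p_{j-1}|\ge\gamma$, then some $B_{\omega,\xi}$ satisfies (1) for $y_j$.

By Lemma 4, one of the $K$ circuits then outputs $y_j(x)$ with probability at least $2/3$ for every $x\in H^t$. These are all the inputs of that circuit. Hence its encoding $e$ is decisive, and $\phi_e|_Z=y_j$. This contradicts Lemma 3.

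### 3.5 The Running Time

The length $s=v^{c_0}$ does not depend on $t$. We may therefore take $t$ to be the least integer with $v^t\ge6\tau(s)$. Then $t=O(\log\tau(s)/\log v)$.

If $t>v$, we evaluate $T$ on all its inputs, which is within the claimed time. Otherwise the construction above applies. We have $\log K=O(t^2\log v)$ and $v^t\ge t^2v$. So $v^t\ge6\log K$ once $v$ exceeds an absolute constant, and (2) holds.

Finding the design, evaluating the encodings, writing the circuits, running Avoid $v$ times and going over the seeds take time

$$v^{O(t^2)}=2^{O(\log^2\tau(s)/\log v)}.$$

Increasing $c_0$ to a constant $c$ accounts for the initial padding of $v$. $\diamond$

## 4. The Error Threshold

We prove three theorems. The first sharpens the equality D-PExact = D-Exact of [BJT02].

**Theorem 7** *Let $Q=Q(I)\ge3$ be a polynomial. If $C$ is deterministically learnable to error below $Q^{-Q}$, in polynomial time and with at most $Q$ queries, then $C$ is D-Exact-learnable.*

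**Theorem 8** *If prBPP = prP, then every PExact-learnable class is D-Exact-learnable.*

**Theorem 9** *Let $C$ be PExact-learnable and let $0<\epsilon<1$. There are a constant $b$ and a deterministic learner with the following property. For every $0<\delta<1$ and every integer $Q\ge(I+\log(1/\delta))^b$, the learner, given $Q$, runs in time $poly(Q)$ and asks at most $Q$ queries to EQ$_D$. For every target and every $D$, with probability at least $1-\delta$ its output has error at most $Q^{-(1-\epsilon)Q}$.*

**Proof of Theorem 1.** By Theorem 8, (a) implies (b) and (c). Since $C^\star$ is Exact-learnable, (b) implies (e). An Exact-learnable class is PExact-learnable, and error zero is below $Q^{-Q}$, so (c) implies (d). By Theorem 7, (d) implies (e). By Theorem 2, (e) implies (a). $\diamond$

### 4.1 Replaying a Learner

All three proofs compare EQ$_D$ with a teacher that prefers old counterexamples. Such comparisons of random and adversarial teachers go back to [BJT02, GO04].

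Let $R$ be a learner. Regard its output as its last hypothesis. Let $p=poly(I)$ bound both its number of hypotheses and its number of coins. A *tape* is a string $\rho\in\{0,1\}^p$ of coins.

Let $L$ be a list of distinct points labeled by $f$. To *replay* $\rho$ on $L$, run $R$ with tape $\rho$ and answer each hypothesis with the first point of $L$ that it misclassifies. Membership queries, if any, are answered by $f$.

If a hypothesis consistent with $L$ appears, the replay stops. We then call $\rho$ *live* for $L$ and denote this hypothesis by $h_{\rho,L}$. Whether or not $\rho$ is live, let $\mu(\rho,L)\le p$ be the number of hypotheses that were answered with a point.

For nonempty $L=(x_1,\dots,x_r)$ and $0<\beta\le1/2$, let $D_{L,\beta}$ give weight $(1-\beta)\beta^{j-1}$ to $x_j$ for $j<r$, and weight $\beta^{r-1}$ to $x_r$.

**Lemma 10**

*(i) Let $L'$ be $L$ followed by a new point $x$. The replay on $L'$ extends the replay on $L$. A tape that is not live for $L$ is not live for $L'$. If $\rho$ is live for $L$ and $h_{\rho,L}(x)\ne f(x)$, then $\mu(\rho,L')\ge\mu(\rho,L)+1$.*

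*(ii) Under $D_{L,\beta}$ every point of $L$ has weight at least $\beta^{|L|-1}$. On a hypothesis inconsistent with $L$, the oracle returns the first misclassified point with probability at least $1-\beta$.*

*(iii) If $R$ is a PExact or an Exact$^{MQ}$ learner for $C$ and $f\in C$, then at least $3/4$ of the tapes are live for $L$.*

**Proof.** (i) A hypothesis inconsistent with $L$ gets the same answer in both replays. In the last case, $h_{\rho,L}$ is in addition answered with $x$.

(ii) The first statement follows from $1-\beta\ge\beta$. For the second, the points $x_j,\dots,x_r$ have total weight $\beta^{j-1}$, and $x_j$ carries at least a $1-\beta$ fraction of it.

(iii) All tapes are live for the empty list. Otherwise, run a PExact learner under $D_{L,\beta}$. By (ii), the oracle departs from the replay with probability at most $p\beta$. If it does not depart and the learner succeeds, the tape is live, because error zero means consistency with $L$. So the fraction of live tapes is at least $3/4-p\beta$. Now let $\beta\to0$.

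For an Exact$^{MQ}$ learner, use a teacher that returns the first misclassified point of $L$ whenever there is one. $\diamond$

### 4.2 Error Below $Q^{-Q}$

**Proof of Theorem 7.** Let $R$ be the given learner. It has a single run on each list, so we omit $\rho$. It produces at most $Q+1$ hypotheses.

We claim that $R$ is live for every list $L$ with $|L|\le Q+1$. Suppose it is not, and run $R$ under $D_{L,1/Q}$. By Lemma 10(ii), the run follows the replay with probability at least $(1-1/Q)^Q>1/4$. In that case the output misclassifies a point of $L$, so its error is at least $Q^{-Q}$. This contradicts the assumption on $R$.

The exact learner starts with the empty list. It repeatedly asks EQ$(h_L)$ and appends the counterexample to $L$. By Lemma 10(i), $\mu(L)\ge|L|$ throughout. A live replay has $\mu(L)\le Q$. So the list never reaches length $Q+1$, and the learner gets YES within $Q+1$ queries. $\diamond$

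### 4.3 Learning when prBPP = prP

**Proof of Theorem 8.** Let $R$ be a PExact learner. For a list $L$, a point $x$ and a bit $\xi$, let

$$\pi_\xi(x)=\Pr_\rho[\rho\text{ is live for }L\text{ and }h_{\rho,L}(x)=\xi].$$

By Lemma 10(iii), $\pi_0(x)+\pi_1(x)\ge3/4$.

By assumption, $\pi_1(x)$ can be estimated to within $1/8$ in deterministic time $poly(I,|L|)$. Let $H_L(x)=1$ exactly when the estimate is at least $3/8$. A circuit for $H_L$ can be written in polynomial time. For both values of $\xi$, the equality $H_L(x)=\xi$ implies $\pi_\xi(x)\ge1/4$.

The learner starts with the empty list, repeatedly asks EQ$(H_L)$, and appends the counterexample $x$. At least a quarter of all tapes are live and wrong on $x$. Hence $x$ is new, and by Lemma 10(i) the average of $\mu(\rho,L)$ over $\rho$ grows by at least $1/4$. This average never exceeds $p$. So there are at most $4p$ counterexamples. $\diamond$

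### 4.4 Error $Q^{-(1-\epsilon)Q}$ without Assumptions

We first show that a set of tapes suffices as long as it contains a live one.

**Lemma 11** *Let $\Omega$ be a nonempty set of tapes and let $M\ge3(p+\log|\Omega|)$ be an integer. There is a deterministic procedure Vote$(\Omega)$ that runs in time $poly(I,|\Omega|,M)$ and asks at most $M$ equivalence queries, to either EQ or EQ$_D$. Either it gets YES, or it finds a list of at most $M$ examples for which no tape in $\Omega$ is live.*

**Proof.** Start with the empty list. Give each live $\rho\in\Omega$ weight $2^{-\mu(\rho,L)}$, and give the other tapes weight 0. While some tape is live, query the weighted majority of the hypotheses $h_{\rho,L}$ and append the counterexample to $L$.

At least half of the weight is wrong on this point, so the point is new. By Lemma 10(i), the total weight is multiplied by at most $3/4$. After $M$ counterexamples it is below $|\Omega|2^{-M/3}\le2^{-p}$. A live tape has weight at least $2^{-p}$, so none remains. $\diamond$

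The learner for Theorem 9 begins by memorizing counterexamples. If the sequence it sees was a likely one, then memorizing has already made the error tiny. The unlikely sequences serve as a weak random source. As in the simulation of BPP with such sources [Z96], the learner tries all seeds of an extractor. It does not need to know which case has occurred.

**Proof of Theorem 9.** Let $R$ be a PExact learner for $C$, with $p$ as above. We take $b$ large enough that $Qn\ge2p$. For $w\in\{0,1\}^{Qn}$, let $\Omega_w$ be the set of outputs of $Ext(w,\cdot)$ over all seeds. Then $|\Omega_w|\le(Qn)^{c_1}$ for a constant $c_1$. Put

$$M=3\left(p+\lceil c_1\log(Qn)\rceil\right),\qquad J=Q-M,\qquad k=2p+nM+1+\log(1/\delta).$$

For a large enough $b$, depending on $R$ and $\epsilon$,

$$M\le\epsilon Q/2\qquad\text{and}\qquad k\le Q^{\epsilon/2}/2. \tag{3}$$

In the following algorithm, any hypothesis that is answered YES is output at once.

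```
Learn(Q)

1) h_0 <- 0.
2) For j = 1,...,J:
     x_j <- EQ_D(h_{j-1})
     h_j <- the indicator function of {x_1,...,x_j}.
3) w <- (x_1,...,x_J), padded with zeros to Qn bits.
4) Run Vote(Ω_w).
5) Output h_J.
```

The bounds on time and queries are clear. We bound the error.

Call a string $w$ *bad* if there is a list of at most $M$ examples of $f$ for which no tape in $\Omega_w$ is live. For a fixed list, fewer than $2^{2p}$ strings have this property. Otherwise the uniform distribution on them would have min-entropy at least $2p$, and the output of $Ext$ on it would miss a set of density at least $3/4$, by Lemma 10(iii). There are at most $2^{nM+1}$ lists. So there are at most $2^{2p+nM+1}=\delta2^k$ bad strings.

Call $w$ *likely* if step 3 produces it with probability greater than $2^{-k}$. The probability of producing a string that is bad and not likely is at most $\delta$. If $w$ is not bad, then Vote gets YES by Lemma 11, and the error is zero. It remains to bound the error of $h_J$ when $w$ is likely.

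Let $\eta_j$ be the error of $h_j$, and let $r_j=\eta_j/\eta_{j-1}$. Every $x_j$ is a new positive point of $f$, so $\eta_j=\eta_{j-1}-D(x_j)$. Given the earlier answers, $x_j$ is returned with probability $D(x_j)/\eta_{j-1}=1-r_j$. Therefore

$$2^{-k}<\prod_{j=1}^J(1-r_j)\le\exp\Big(-\sum_{j=1}^Jr_j\Big),$$

and so $\sum_jr_j\le k$. The inequality of arithmetic and geometric means gives

$$\eta_J\le\prod_{j=1}^Jr_j\le\left(\frac kJ\right)^J.$$

By (3), $J\ge(1-\epsilon/2)Q\geq Q/2$ and $k/J\le Q^{-(1-\epsilon/2)}$. Hence

$$\eta_J\le Q^{-(1-\epsilon/2)^2Q}\le Q^{-(1-\epsilon)Q}.\ \diamond$$

## 5. Learning with Membership Queries

With membership queries, derandomizing learners is equivalent to a circuit lower bound. This lower bound implies prBPP = prP [IW97], and the converse is a well-known open question.

**Theorem 12** *D-Exact$^{MQ}$ = Exact$^{MQ}$ if and only if E requires exponential-size circuits.*

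**Proof.** Suppose first that E requires exponential-size circuits, and let $R$ be an Exact$^{MQ}$ learner. For a list $L$, the live tapes are recognized by a circuit that contains $L$ and a circuit for $f$. Its size is at most $(I+|L|)^{b_0}$, where $b_0$ depends only on $R$.

Let $\Omega$ be a hitting set for size $I^b$, with its strings cut to length $p$. We can take $M=3p+O(b\log I)$ in Lemma 11. For a large enough constant $b$ we have $(I+M)^{b_0}\le I^b$. Then, by Lemma 10(iii), $\Omega$ contains a live tape for every list of at most $M$ examples. So Vote$(\Omega)$ gets YES. It carries out the replays using its own membership oracle.

For the other direction we define a class. Let $s$ be a power of two. Let $e=e_1\cdots e_{s-1}$, with $e_1=1$, be a padded encoding of two deterministic circuits $g$ and $T$. Both read a prefix of $z\in\{0,1\}^s$, and $T$ accepts at least half of its inputs. For $0\le j<s$ put

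$$f(z,j)=\begin{cases}g(z)&j=0,\\ T(z)\wedge e_j&j\ge1.\end{cases}$$

The class of these functions is in Exact$^{MQ}$. The learner tries random $z$ until $f(z,1)=1$, and then reads $e$ with membership queries.

Suppose a deterministic learner $A$ for this class runs in time $s^c$, where $c\geq1$. Given a large integer $\ell$, let $s$ be the largest power of two with $4s^c\le2^\ell$. Then $s=2^{\Theta(\ell)}$, and in particular $s\ge\ell$. Write $\bar z$ for the first $\ell$ bits of $z$.

We run $A$ for $s^c$ steps and define two functions $g,T:\{0,1\}^\ell\to\{0,1\}$ along the way. The treatment of $g$ follows [KKO13].

1. On MQ$(z,j)$ with $j\ge1$, set $T(\bar z)=0$ and answer 0.
2. On MQ$(z,0)$, set $g(\bar z)=0$ if it is undefined, and answer $g(\bar z)$.
3. On EQ$(h)$, take the first $z$ for which $g(\bar z)$ is undefined. Set $g(\bar z)=1-h(z,0)$ and return $(z,0)$.

At most $s^c\le2^\ell/4$ values are fixed, so step 3 is always possible. At the end, complete $g$ with zeros and $T$ with ones. Then $T$ accepts at least $3/4$ of its inputs. Both truth tables are computed in time $2^{O(\ell)}$.

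Suppose $g$ and $T$ both had circuits of size at most $\sqrt s$. For large $\ell$ the pair would then have an encoding $e$ as above. All our answers would be correct for the resulting target, yet $A$ would not have received YES within its time bound. This is impossible.

So the function on $\ell+1$ bits whose first bit selects between $g$ and $T$ needs circuits of size $\Omega(\sqrt s)=2^{\Omega(\ell)}$, for every large $\ell$. These functions form a language in E. $\diamond$

## 6. Open Problems

The following questions remain.

1. Membership in $C^\star$ depends on the promise that $e$ is decisive. Does Theorem 1 hold for classes whose circuits can be recognized in polynomial time?
2. The proof of Theorem 9 gives error $(k/J)^J$, where $k$ and $Q-J$ are at most $poly(I)\log Q$ for constant $\delta$. Theorem 7 applies below $(1/Q)^Q$. What is the exact behavior between these two bounds?
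3. Can the running time in Theorem 2 be reduced to $poly(\tau(v^c))$ for superpolynomial $\tau$?
4. Is there an analogue of Theorem 1 for parallel learners?
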